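\documentclass[10pt,draftclsnofoot]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\E}{\mathbb{E}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\cK{{\mathcal K}}

\begin{document}
\title{An elementary derivation of the feedback capacity of the BIBO channel with a no-repeated-ones input constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sabag, Permuter and Kashyap found the feedback capacity of the memoryless binary-input binary-output (BIBO) channel whose input may not contain two adjacent ones. Their proof solves a dynamic program with a continuous state. We give a short proof of their capacity theorem, for all channel parameters, whose only external coding results are Fano's inequality and the coding theorem for discrete memoryless channels. The proof moves the constraint to the output, where it bounds the probability of two adjacent ones, and cuts the output sequence into the \textit{phrases} $0$, $10$ and $11$. One identity for the information carried by the phrases then gives both the converse and the achievability.
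\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that a binary symmetric channel (BSC) with crossover probability $\alpha\le 1/2$ is used with noiseless feedback, and that the encoder may never send two ones in a row. Sabag, Permuter and Kashyap \cite{SPK} proved that the capacity is
\begin{equation}\label{eq:BSC}
 C=\max_{\sqrt{\alpha(1-\alpha)}\le p\le 1/2}\frac{H_2(p)+pH_2\left(\frac{\alpha(1-\alpha)}{p}\right)}{1+p}-H_2(\alpha),
\end{equation}
and their main theorem gives such a formula for every binary-input binary-output (BIBO) channel. The ratio in \eqref{eq:BSC} has a plain meaning. Take a random word from $\{0,10,11\}$ that starts with a one with probability $p$ and equals $11$ with probability $\alpha(1-\alpha)$. The numerator is the entropy of this word, and the denominator is its expected length. We turn this reading into a proof of the general theorem.

The proof in \cite{SPK} follows the dynamic programming (DP) approach of \cite{Yang,BEC}. It starts from a multi-letter capacity formula and recasts it as an average-reward DP. A three-piece value function, found with the help of numerical experiments, is shown to be continuous and concave, and the Bellman equation is checked on five intervals. A separate calculation, which differentiates with respect to the channel parameters, locates the maximizer.

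Other methods avoid the continuous-state DP. The $Q$-graph bounds of Sabag, Permuter and Pfister \cite{SPP} are reported to be tight for this channel in \cite[Remark 1]{SPK}, without the calculation. That route needs the two general bounds, a maximization over the stationary laws of a coupled graph, and a check that the input is feasible and BCJR-invariant. The upper bound can be evaluated through KKT conditions \cite{SHP}. It can also be replaced by a duality bound \cite{HSAP}, which calls for a test distribution and the solution of a finite Bellman equation. We know of no account that carries out these methods for the general BIBO channel.

The proof below works directly from the definition of a code. Let $a\le b$ be the probabilities of receiving a one when a zero and a one are sent, respectively. One of any two adjacent inputs is a zero, so \emph{given any past, the next two outputs are $11$ with probability at most $ab$}. The converse uses the input constraint only through this inequality. Equality holds if the second input is the complement of the first, and this leads to the achievability. We need no multi-letter capacity formula, value function, stationary distribution or test distribution, and the maximizer is located by comparing weighted averages of two numbers.

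Several ingredients come from earlier work. The input process in Section \ref{sec:input} is the optimal one of \cite[Section IV]{SPK}, and our phrases are read off the $Q$-graph given there after merging three of its four nodes. Using a finite graph on the outputs to prove a converse is the idea of \cite{SPP}. Treating encoding strategies as the input letters of a memoryless channel goes back to Shannon \cite{Shannon}; see \cite{TM} for channels with feedback.

Section \ref{sec:definitions} fixes the setting, and Section \ref{sec:results} states the results. The converse and the achievability are proved in Sections \ref{sec:converse} and \ref{sec:input}. Section \ref{sec:formulas} derives the explicit expressions, and Section \ref{sec:conclusions} concludes. The lemma on the maximizer is proved in the Appendix.

\section{Notation and problem definition}\label{sec:definitions}
We write $y^n=(y_1,\dots,y_n)$ and $\bar t=1-t$. Logarithms are to base $2$, and $H_2$ is the binary entropy function. The expressions $t\log t$ and $tH_2(\cdot/t)$ are read as $0$ at $t=0$.

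The BIBO channel is memoryless, with $p_{Y|X}(1|0)=\alpha$ and $p_{Y|X}(0|1)=\beta$. Complementing the output replaces $(\alpha,\beta)$ with $(\bar\alpha,\bar\beta)$, so we assume $\alpha+\beta\le1$. We use the parameters
\[
 a\triangleq p_{Y|X}(1|0)=\alpha,\qquad b\triangleq p_{Y|X}(1|1)=\bar\beta,
\]
which satisfy $a\le b$.

\begin{definition}
An \emph{encoder} of length $n$ consists of a random variable $U$ on a finite set, independent of the channel noise, and of maps that produce the inputs $X_i=f_i(U,Y^{i-1})\in\{0,1\}$ for $i=1,\dots,n$. The maps must obey the input constraint $f_i(u,y^{i-1})f_{i+1}(u,y^i)=0$ for all $u$, all $i<n$ and all $y^i$. A \emph{code} of rate $R$ is an encoder in which $U$ is a uniform message with $\lceil2^{nR}\rceil$ values, together with a decoder that estimates $U$ from $Y^n$.
\end{definition}

A rate is \emph{achievable} if there are codes of that rate whose average error probability $P_e^{(n)}$ tends to $0$ as $n\to\infty$. The supremum of the achievable rates is denoted by $C^{\mathrm{fb}}(\alpha,\beta)$.

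We use two textbook results \cite[Chapter 7]{CT}. By Fano's inequality, every code satisfies $(1-P_e^{(n)})nR\le I(U;Y^n)+1$. By the channel coding theorem, on a memoryless channel $p_{V|U}$ with finite alphabets and no constraints, every rate below $I(U;V)$ is achievable without feedback, for any distribution of $U$.

\section{Main Results}\label{sec:results}
\subsection{Feedback capacity}
For $z\in[0,1]$, let
\[
 R_{\alpha,\beta}(z)\triangleq\frac{H_2(\alpha\bar z+\bar\beta z)+(\alpha\bar z+\bar\beta z)H_2\left(\frac{\alpha\bar\beta}{\alpha\bar z+\bar\beta z}\right)-(\bar z+\bar\beta z)H_2(\alpha)-(z+\alpha\bar z)H_2(\beta)}{1+\alpha\bar z+\bar\beta z}.
\]
Our goal is the following result, which is Theorem III.1 of \cite{SPK}.

\begin{theorem}[BIBO capacity]\label{thm:BIBO}
For $\alpha+\beta\le1$,
\begin{equation}\label{eq:capacity}
 C^{\mathrm{fb}}(\alpha,\beta)=\max_{z_L\le z\le z_U}R_{\alpha,\beta}(z),\qquad
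 z_L=\frac{\sqrt\alpha}{\sqrt\alpha+\sqrt{\bar\beta}},\quad
 z_U=\frac{\sqrt{\bar\alpha}}{\sqrt{\bar\alpha}+\sqrt\beta}.
\end{equation}
For $\alpha+\beta<1$, we also have
\begin{equation}\label{eq:alternative}
 C^{\mathrm{fb}}(\alpha,\beta)=\log\left(\frac{1-p_{\alpha,\beta}}{p_{\alpha,\beta}-\alpha\bar\beta}\right)+\frac{\beta H_2(\alpha)-\bar\alpha H_2(\beta)}{1-\alpha-\beta},
\end{equation}
where $p_{\alpha,\beta}$ is the only root $p\in(\alpha\bar\beta,1)$ of
\begin{equation}\label{eq:root}
 (1-\alpha\bar\beta)[H_2(\alpha)-H_2(\beta)]+(\bar\beta-\alpha)\left[2\log(1-p)-(1+\alpha\bar\beta)\log(p-\alpha\bar\beta)+\alpha\bar\beta\log(\alpha\bar\beta)\right]=0.
\end{equation}
\end{theorem}

The case $\alpha+\beta=1$, in which \eqref{eq:alternative} is undefined, is immediate. The output is then independent of the input and $R_{\alpha,\beta}$ vanishes identically, so both sides of \eqref{eq:capacity} are $0$. (An endpoint of the form $0/0$ is read as $1/2$.) From now on we assume $0\le a<b\le1$.

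\subsection{The capacity as a weighted average}
Let $\ell(t)=\mu+\kappa t$ be the affine function that agrees with $H_2$ at $a$ and at $b$, so that
\begin{equation}\label{eq:chord}
 \kappa=\frac{H_2(b)-H_2(a)}{b-a},\qquad \mu+\kappa=\frac{\bar aH_2(b)-\bar bH_2(a)}{b-a},
\end{equation}
and define
\[
 J(t)\triangleq H_2(t)-\ell(t),\qquad t\in[a,b].
\]
This is the mutual information of one channel use in which $\Pr[Y=1]=t$. The function $J$ is strictly concave, takes values in $[0,1]$, and vanishes at $a$ and $b$. Hence it has a unique maximizer $p^*\in(a,b)$ and is strictly increasing on $[a,p^*]$. Set
\[
 F(s,t)\triangleq\frac{J(s)+sJ(t)}{1+s},\qquad
 \cK\triangleq\{(s,t)\in[a,b]^2: st\le ab\},\qquad
 \rho\triangleq\max_{\cK}F.
\]

\begin{theorem}\label{thm:rho}
For $\alpha+\beta<1$, the feedback capacity is $C^{\mathrm{fb}}(\alpha,\beta)=\rho$.
\end{theorem}

Theorem \ref{thm:rho} is proved in Sections \ref{sec:converse} and \ref{sec:input}, and Theorem \ref{thm:BIBO} is deduced from it in Section \ref{sec:formulas}. The achievability and the explicit expressions use the next lemma, which is proved in the Appendix.

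\begin{lemma}\label{lem:maximizer}
The maximum $\rho$ is attained at a point $(p,q)\in\cK$ with $pq=ab$, $q\le p$, $a<p<b$ and
\begin{equation}\label{eq:location}
 \sqrt{ab}\le p\le p^*\le1-\sqrt{\bar a\bar b}.
\end{equation}
\end{lemma}

In Sections \ref{sec:input} and \ref{sec:formulas}, $(p,q)$ denotes this point.

\section{Output Phrases and the Converse}\label{sec:converse}
Cut the output sequence, from left to right, into the phrases $0$, $10$ and $11$. Let $S_i$ be the indicator that a phrase starts at time $i$, that is,
\[
 S_1=1,\qquad S_{i+1}=1-S_iY_i.
\]
For a given encoder, define
\[
 P_i\triangleq\Pr[Y_i=1\mid Y^{i-1}],\qquad T_i\triangleq\Pr[Y_{i+1}=1\mid Y^{i-1},Y_i=1],
\]
with $T_i=a$ if $P_i=0$. The variables $S_i$, $P_i$ and $T_i$ are functions of $Y^{i-1}$, and the last two take values in $[a,b]$.

\begin{lemma}\label{lem:identity}
Every encoder of length $n$ satisfies
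\begin{equation}\label{eq:identity}
 I(U;Y^n)=n\rho+\sum_{i=1}^{n-1}\E\bigl[S_i(1+P_i)\bigl(F(P_i,T_i)-\rho\bigr)\bigr]+\epsilon,\qquad\text{with }|\epsilon|\le1.
\end{equation}
\end{lemma}
\begin{proof}
Condition on $Y^{i-1}=y^{i-1}$, and let $z$ be the conditional probability that $X_i=1$. Then $P_i=a\bar z+bz$, and since $U$ now determines $X_i$,
\[
 I(U;Y_i\mid Y^{i-1}=y^{i-1})=H_2(P_i)-\bar zH_2(a)-zH_2(b)=J(P_i).
\]
With $G_i\triangleq J(P_i)-\rho\in[-1,1]$, we obtain
\[
 I(U;Y^n)-n\rho\stackrel{(a)}=\sum_{i=1}^n\E[G_i]\stackrel{(b)}=\sum_{i=1}^{n-1}\E[S_i(G_i+Y_iG_{i+1})]+\E[S_nG_n],
\]
where $(a)$ is the chain rule, and $(b)$ groups the terms by phrases, using $S_1=1$ and $S_{i+1}+S_iY_i=1$. Take $\epsilon=\E[S_nG_n]$. The claim follows because
\[
 \E[G_i+Y_iG_{i+1}\mid Y^{i-1}]=J(P_i)-\rho+P_i\bigl(J(T_i)-\rho\bigr)=(1+P_i)\bigl(F(P_i,T_i)-\rho\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the converse in Theorem \ref{thm:rho}]
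Given $U=u$ and $Y^{i-1}=y^{i-1}$, the event $Y_i=Y_{i+1}=1$ has probability $p_{Y|X}(1|x)\,p_{Y|X}(1|x')$, where $x=f_i(u,y^{i-1})$ and $x'=f_{i+1}(u,(y^{i-1},1))$. At least one of $x,x'$ is zero, so this product is at most $ab$. Averaging over $U$ gives
\[
 P_iT_i=\Pr[Y_i=Y_{i+1}=1\mid Y^{i-1}]\le ab.
\]
Thus $(P_i,T_i)\in\cK$, no term of the sum in \eqref{eq:identity} is positive, and $I(U;Y^n)\le n\rho+1$. By Fano's inequality, every achievable rate is at most $\rho$.
\end{proof}

\section{The Optimal Input Distribution}\label{sec:input}
We now make every term of the sum in \eqref{eq:identity} vanish.

\begin{lemma}\label{lem:input}
For every $n$ there is an encoder of length $n$ such that, almost surely and for all $i\le n$,
\begin{equation}\label{eq:target}
 P_i=\begin{cases}p&\text{if }S_i=1,\\ q&\text{if }S_i=0.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
Let $U$ be an array of independent bits $B_w\sim\text{Bernoulli}(\theta_w)$, indexed by the binary words $w$ of length less than $n$, and let
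\[
 X_1=B_\emptyset,\qquad X_{i+1}=(1-X_i)B_{Y^i}.
\]
After the first step the encoder sends either a zero or the complement of its last input, so it obeys the constraint. The pair $(X^i,Y^i)$ is generated without the bits $B_w$ with $|w|\ge i$ and is independent of them. We may therefore choose the biases $\theta_w$ by induction on $|w|$.

The choice $\theta_\emptyset=(p-a)/(b-a)$ gives $P_1=p$. Suppose that \eqref{eq:target} holds at time $i<n$. Fix a word $w=y^i$ of positive probability (the other words are irrelevant), and let $s\in\{p,q\}$ be the value of $P_i$ at $y^{i-1}$. On the event $Y^i=w$,
\[
 P_{i+1}=(1-\theta_w)a+\theta_wr,
\]
where $r$ is the value of $P_{i+1}$ when the complement $1-X_i$ is sent. In that case the two inputs are $0$ and $1$ in some order. Whatever the order, both outputs equal $y_i$ with probability $p_{Y|X}(y_i|0)\,p_{Y|X}(y_i|1)$. This determines $r$:
\begin{itemize}
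\item If $y_i=1$, then $s>0$ and $sr=ab=pq$. Hence $r=q$ if $S_i=1$, and $r=p$ if $S_i=0$. Since $S_{i+1}=1-S_i$, the choice $\theta_w=1$ gives \eqref{eq:target}.
\item If $y_i=0$, then $(1-s)(1-r)=\bar a\bar b\le(1-p)^2\le(1-s)(1-p)$, by \eqref{eq:location} and $s\le p<1$. Hence $r\ge p>a$. Since $S_{i+1}=1$, the choice $\theta_w=(p-a)/(r-a)$ gives \eqref{eq:target}.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of the achievability in Theorem \ref{thm:rho}]
For the encoder of Lemma \ref{lem:input}, we have $(P_i,T_i)=(p,q)$ whenever $S_i=1$ and $i<n$. So \eqref{eq:identity} gives $I(U;Y^n)\ge n\rho-1$.

Divide time into blocks of length $n+1$. In each block, select a value $u$, run the maps $f_i(u,\cdot)$ on the feedback from that block alone, and then send a zero. Any remaining time slots are filled with zeros. The input constraint holds throughout, and the blocks are independent uses of the finite-alphabet channel $p_{Y^n|U}$. By the channel coding theorem, $C^{\mathrm{fb}}(\alpha,\beta)\ge(n\rho-1)/(n+1)$. Now let $n\to\infty$.
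\end{proof}

\section{The Capacity Expressions: Proof of Theorem \ref{thm:BIBO}}\label{sec:formulas}
It remains to write $\rho$ in the two stated forms. Put $c\triangleq ab=\alpha\bar\beta$, and note that $H_2(b)=H_2(\beta)$.

\begin{proof}[Proof of \eqref{eq:capacity}]
For $z\in[0,1]$, let $t=a\bar z+bz$. If $t=0$, then $R_{\alpha,\beta}(z)=0\le\rho$. Otherwise, $c/t=\frac{bz}{t}\,a+\frac{a\bar z}{t}\,b$ is a convex combination of $a$ and $b$, so $(t,c/t)\in\cK$ and
\[
 \ell(t)+t\ell(c/t)=(\bar z+bz)H_2(a)+(z+a\bar z)H_2(b).
\]
Therefore $R_{\alpha,\beta}(z)=F(t,c/t)\le\rho$, with equality when $t=p$. The increasing map $z\mapsto t$ sends $z_L$ to $\sqrt{ab}$ and $z_U$ to $1-\sqrt{\bar a\bar b}$. By \eqref{eq:location}, the value $t=p$ comes from some $z\in[z_L,z_U]$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:alternative} and \eqref{eq:root}]
For $t\in(a,b)$, expanding the entropies gives
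\[
 N(t)\triangleq(1+t)F(t,c/t)=-(1-t)\log(1-t)-(t-c)\log(t-c)-c\log c-\mu(1+t)-\kappa(t+c).
\]
We have $N(t)\le\rho(1+t)$, with equality at the interior point $p$. Hence
\[
 \rho=N'(p)=\log\left(\frac{1-p}{p-c}\right)-(\mu+\kappa),
\]
which by \eqref{eq:chord} is \eqref{eq:alternative} with $p$ in place of $p_{\alpha,\beta}$. Moreover,
\[
 0=(1+p)N'(p)-N(p)=2\log(1-p)-(1+c)\log(p-c)+c\log c-(1-c)\kappa.
\]
Multiplying by $b-a$ gives \eqref{eq:root}. The left side of \eqref{eq:root} is strictly decreasing on $(c,1)$, an interval that contains $(a,b)$, so $p$ is its only root there.
\end{proof}

\begin{remark}
For the BSC, $\ell$ is the constant $H_2(\alpha)$ and $p^*=1/2$. Thus \eqref{eq:location} also gives the smaller maximization range in \eqref{eq:BSC}.
\end{remark}

\section{Summary and concluding remarks}\label{sec:conclusions}
The capacity theorem of \cite{SPK} was derived from the identity \eqref{eq:identity}. Its summands are nonpositive for every encoder, and they vanish for the encoder of Lemma \ref{lem:input}. The converse invoked the constraint only after a received one. Consequently, for $\alpha+\beta\le1$, the capacity stays the same if the encoder may send a one after any one that was received as a zero.

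Our achievability argument proves that good codes exist. The explicit posterior matching scheme of \cite{SPK}, and the comparison made there with the capacity without feedback, are separate results that we have not revisited.

\appendix[Proof of Lemma \ref{lem:maximizer}]
\textbf{The unconstrained maximizer:} We first show that
\begin{equation}\label{eq:pstar}
 \sqrt{ab}\le p^*\le1-\sqrt{\bar a\bar b}.
\end{equation}
The left inequality is equivalent to one proved by differentiation in \cite[Appendix A]{SPK}. It is trivial if $a=0$. If $a>0$, then
\begin{align*}
 \log\frac{1-p^*}{p^*}&\stackrel{(a)}=\frac1{b-a}\int_a^b\bigl[\log(1-t)-\log t\bigr]\,dt\\
 &\stackrel{(b)}\le\log\left(1-\frac{a+b}2\right)-\frac{\log a+\log b}2\\
 &\stackrel{(c)}\le\log\frac{1-\sqrt{ab}}{\sqrt{ab}},
\end{align*}
where:
\begin{itemize}
\item[(a)] is the condition $J'(p^*)=0$, that is, $H_2'(p^*)=\kappa$;
\item[(b)] is the Hermite--Hadamard inequality: the mean of a concave function over an interval is at most its value at the midpoint, and at least the average of its values at the endpoints;
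\item[(c)] holds since $(a+b)/2\ge\sqrt{ab}$.
\end{itemize}
As $\log\frac{1-t}{t}$ is strictly decreasing, $p^*\ge\sqrt{ab}$. The reflection $t\mapsto1-t$ replaces $(a,b,p^*)$ with $(\bar b,\bar a,1-p^*)$ and gives the right inequality.

\textbf{The constrained maximizer:} The number $F(s,t)$ is the average of $J(s)$ and $J(t)$ with weights $\frac1{1+s}$ and $\frac s{1+s}$. If $t>p^*$, lowering $t$ to $p^*$ increases $J(t)$. If $s>p^*$, lowering $s$ to $p^*$ replaces $J(s)$ with the largest value of $J$ and gives that value more weight. Neither step leaves $\cK$ or decreases $F$. So there is a maximizer $(p,q)$ with both coordinates in $[a,p^*]$, where $J$ is strictly increasing. It has the following properties.
\begin{enumerate}
\item $q\le p$. Otherwise $J(q)>J(p)$, and passing to $(q,p)\in\cK$ raises the weight of $J(q)$ from $\frac p{1+p}<\frac12$ to $\frac1{1+q}>\frac12$, which increases $F$.
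\item $p>a$. Otherwise $p=q=a$ and $\rho=0$, whereas $(p^*,a)\in\cK$ and $F(p^*,a)>0$.
\item $pq=ab$. Otherwise $q\le\sqrt{pq}<\sqrt{ab}\le p^*$, so a small increase of $q$ stays in $\cK$ and, since $p>0$, increases $F$.
\end{enumerate}
Hence $\sqrt{ab}=\sqrt{pq}\le p\le p^*<b$, and \eqref{eq:pstar} completes \eqref{eq:location}.\hfill$\blacksquare$

\end{document}
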